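# Converse Lyapunov Guarantees for Unknown Nonlinear Systems from Finitely Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample-based stability proof for an unknown Lipschitz system produces one Lyapunov function for all systems that fit the samples. This paper asks the converse question: if every system that fits the samples is stable, must such a function exist? We measure the answer by the factor by which the Lipschitz constant has to be enlarged in the hypothesis. In the plane, the factor 4 suffices for every data set and every Lipschitz controller. In any dimension, the factor $C\sqrt\rho$ suffices, where $\rho$ is the mesh ratio of the samples and $C$ depends only on the controller's Lipschitz constant. In both cases the Lyapunov function can be a shallow $\tanh$ network. In every dimension at least three, no constant factor suffices, and the exponent $1/2$ is optimal.

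## 1 Introduction

Finitely many samples and a Lipschitz constant can be enough to prove that an unknown system is stable. Zhou, Quartz, De Sterck and Liu [1], building on [2], learn the dynamics, bound the error between samples, and verify a neural Lyapunov function with a margin that absorbs this error. Their proof applies equally to every system with the same samples and the same Lipschitz bound.

Suppose that no candidate function can pass such a verification. One explanation is that an unstable system fits the data, in which case no method could succeed. Another is that all systems fitting the data are stable but share no Lyapunov function. The second possibility arises because a Lyapunov inequality treats the model error separately at each state. An actual error is a single Lipschitz function, so it must take nearly the same value whenever a trajectory returns to nearly the same place. We determine, up to a subpolynomial factor, how much can be lost by ignoring this.

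**Related work.** Hsieh, Waga and Suenaga [3] reduce the sample count of [1] by adaptive sampling. Yang, Zheng and Li [4] check a Lyapunov inequality over the set of velocities that the data allow, and [5] gives a Koopman-based variant of [1]. The existence and completeness statements in [1, 3] allow the approximation or the sampling to be refined as far as needed. They do not say what failure on a given data set means.

The distinction between stability of all consistent systems and existence of a certificate comes from data informativity [6]. For exact linear data, a gain that stabilizes all consistent systems gives them the same closed loop [6, Lemma 15], so nothing is lost. With additional prior knowledge, a common quadratic Lyapunov function may fail to exist [7, Remark 19]. We know of no earlier answer for the Lipschitz class.

Converse Lyapunov theorems [8, 9] assume stability under arbitrary time-varying disturbances, which is the property we need to derive. Closing and connecting lemmas [10, 11] turn approximate orbits into true orbits of a perturbed system. Here the perturbation must also vanish on a prescribed set and obey a uniform quantitative bound. We borrow the selection of a closest return from Pugh [10] and the use of rotated planar fields from Duff [12].

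**Contributions.**

- For planar systems, we prove a converse theorem with factor 4 and no condition on the sample locations.
- In all dimensions, we prove a converse theorem with factor $C\sqrt\rho$. On a uniform grid this factor does not depend on the spacing or the number of samples.
- In each dimension $n\ge3$, we construct data for which the factor $\rho^{1/2-o(1)}$ is necessary.

## 2 Preliminaries

Consider $\dot x=f(x,u)$ with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $n\ge2$ and $m\ge0$. All norms are Euclidean. Fix a Lipschitz controller $\kappa$ with $\kappa(0)=0$. Put $\hat x=(x,\kappa(x))$, and let $\ell\ge1$ be a Lipschitz constant of $x\mapsto\hat x$. We write $f(x)$ for the closed-loop field $f(\hat x)$. As in [1], verification takes place on an annulus
$$K=\{x:\varepsilon\le|x|\le R\},\qquad R\ge2\varepsilon>0.$$

**Model assumptions**

**Assumption 1 (Data).** The dynamics are known exactly on a finite set $S\subset\mathbb R^{n+m}$ with at least two points. This set contains the origin, where the value is $0$.

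Let $\mathcal F_L$ be the set of $L$-Lipschitz maps $\mathbb R^{n+m}\to\mathbb R^n$ that match the data, where $L>0$.

**Definition 1 (Mesh Ratio).** Let $d(x)=\operatorname{dist}(\hat x,S)$ and $\delta=\max_Kd$. Let $\operatorname{sep}(S)$ be the least distance between two samples. The mesh ratio is $\rho=\max\{1,\delta/\operatorname{sep}(S)\}$.

**Definition 2 (Stability).** A system is *stable* if every closed-loop solution starting in $K$ reaches $\{|x|<\varepsilon\}$ without first leaving $\{|x|\le R\}$. The class $\mathcal F_L$ is stable if each of its members is.

If the inner ball lies in the region of attraction of the origin, as assumed in [1], stability places the outer ball in that region too.

**Definition 3 (Common Lyapunov Function).** A $C^1$ function $V$ is a common Lyapunov function for $\mathcal F_L$ if $V>0$ and $\nabla V\cdot f<0$ on $K$ for all $f\in\mathcal F_L$.

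Such a function proves stability once $x\cdot f(x)\le0$ is checked on $|x|=R$. That boundary condition is also necessary for stability, so only the existence of $V$ is at issue.

We use three classical results.

- **Kirszbraun's theorem [13].** A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.
- **Approximation with derivatives [14, Theorem 4.1].** One-hidden-layer $\tanh$ networks approximate any $C^1$ function and its gradient uniformly on compact sets.
- **The disc theorem [15, Chapter 8, Theorem 3.1].** Two orientation-preserving smooth embeddings of a closed $n$-ball into a connected open subset of $\mathbb R^n$ differ by a diffeomorphism compactly supported in that subset.

## 3 Certify Stability with Common Lyapunov Functions

### 3.1 Velocities allowed by the data

**Lemma 1.** Let $f\in\mathcal F_L$.

(a) Every $\tilde f\in\mathcal F_L$ satisfies $|\tilde f(x)-f(x)|\le2Ld(x)$.

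(b) If $|v-f(x)|\le\Lambda d(x)$, then $\tilde f(x)=v$ for some $\tilde f\in\mathcal F_{L+\Lambda}$. In particular, if $\mathcal F_{L+\Lambda}$ is stable, then $|f|>\Lambda d$ on $K$.

*Proof.* For (a), compare both maps with their value at the nearest sample. For (b), the map equal to $v-f(x)$ at $\hat x$ and to $0$ on $S$ is $\Lambda$-Lipschitz. Extend it and add it to $f$. Taking $v=0$ would create an equilibrium at $x$. ∎

### 3.2 Lyapunov conditions with a margin

For a continuous function $r\ge0$, consider the conditions
$$V>0,\qquad\nabla V\cdot f+r|\nabla V|<0\qquad\text{on }K.\tag{1}$$
By Lemma 1(a), they make $V$ a common Lyapunov function for $\mathcal F_L$ when $f\in\mathcal F_L$ and $r\ge2Ld$. The only obstruction to (1) is a closed curve. Alternatives of this kind are classical [9, 16], and the appendix proves the version we need.

**Lemma 2.** Let $f$ and $r\ge0$ be continuous on $\mathbb R^n$, and suppose that no smooth $V$ satisfies (1). Then for every $\eta>0$ there is a closed piecewise affine curve within distance $\eta$ of $K$ whose one-sided derivatives satisfy $|\dot x-f(x)|\le r(x)+\eta$.

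## 4 Theoretical Guarantees

### 4.1 Planar systems

**Theorem 1 (Converse Theorem in the Plane).** Let $n=2$ and $f\in\mathcal F_L$. If $\mathcal F_{4L}$ is stable, then a smooth $V$ satisfies (1) with $r=2Ld$. In particular, $\mathcal F_L$ has a common Lyapunov function.

The proof turns $f$ to the left and to the right between the samples. A closed curve from Lemma 2 would be a barrier for one of these two systems.

### 4.2 Systems of any dimension

**Theorem 2 (Converse Theorem in Any Dimension).** There is a constant $C$, depending only on $\ell$, with the following property. If $f\in\mathcal F_L$ and $\mathcal F_{C\sqrt\rho\,L}$ is stable, then a smooth $V$ satisfies (1) with $r=L(2d+\delta/\sqrt\rho)$. In particular, $\mathcal F_L$ has a common Lyapunov function.

The proof shortens the closed curve until its strands are well separated. It then tracks that curve with a perturbation vanishing on $S$. A cubic grid covering the graph of $\kappa$ over $K$ has $\rho\le\sqrt{n+m}$, whatever its spacing.

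The inequalities in (1) are strict and $K$ is compact, so in both theorems $V$ can be a one-hidden-layer $\tanh$ network. We can also pass to a learned model $\phi$ with Lipschitz constant $K_\phi$ and error at most $\alpha$ on $S$. The estimate used in [1] gives $|f-\phi|\le\bar e:=(L+K_\phi)\delta+\alpha$ on $K$.

**Corollary 1 (Neural Certificate or Unstable System).** Let $f\in\mathcal F_L$. At least one of the following holds.

(a) A one-hidden-layer $\tanh$ network $V$ satisfies $V>0$ and $\nabla V\cdot\phi+\bar e|\nabla V|<0$ on $K$.

(b) Some system with Lipschitz constant at most $2C\rho(L+K_\phi+\alpha/\delta)$ matches all the data and is not stable.

*Proof.* If (b) fails, apply Theorem 2 with $2\bar e\sqrt\rho/\delta\ge L$ in place of $L$. This gives (1) with $r=2\bar e$. Replace $f$ by $\phi$ and approximate $V$. ∎

### 4.3 Optimality of the exponent

**Theorem 3 (Stable Classes without a Common Lyapunov Function).** There is an absolute constant $C'$ with the following property. Let $n\ge3$ and $m=0$. For every sufficiently large $\rho$, there are data of mesh ratio at most $\rho$ and a number $L$ such that:

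(a) $\mathcal F_L$ is nonempty and has no common Lyapunov function;

(b) $\mathcal F_{\Lambda L}$ is stable for $\Lambda=\sqrt\rho\,\exp(-C'\sqrt{\log\rho})$.

Thus the worst-case factor is at most 4 for $n=2$ and equals $\rho^{1/2+o(1)}$ for every $n\ge3$. In the example, the inclusion $\dot x\in\{f(x):f\in\mathcal F_L\}$ has a periodic solution in $K$. Every method that uses only the pointwise sets of possible velocities therefore fails on it.

## 5 Example

This section builds the data for Theorem 3. The samples are dense except in one small ball, which the flow crosses many times. Pushes chosen independently at each crossing can close a cycle. A single Lipschitz perturbation can neither reproduce these pushes nor find a shortcut. The lemmas are proved in the appendix.

### 5.1 The order of the crossings

Fix a large integer $k$, and put
$$N=2\cdot3^k,\qquad M=N^{k+3},\qquad\beta=N^{-3}.$$
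Start with an oriented circle in the plane and an arc $I_0$ crossing it transversally twice. Given $I_j$, prolong it from its terminal end to the boundary of a thin disc neighborhood of $I_j$. Then continue almost all the way around that boundary and smooth the corner. The resulting embedded arc $I_{j+1}$ has one new crossing just before, and one just after, each old crossing on the circle.

Number the crossings of $I_k$ as $1,\dots,N$ along the arc. Let $\lambda(i)$, the *level* of $i$, be the first $j$ for which it belongs to $I_j$. Levels are nondecreasing in $i$. Let $\sigma_i=\pm1$ be the sign of the crossing, and let $\pi(i)$ be the next crossing along the circle. Then $\pi$ is a single cycle and $\sigma_1=-\sigma_2$.

Between consecutive crossings of $I_j$, the circle leaves the thin neighborhood and enters it again. This gives the following property.

> **(G)** If $\lambda(i)\le j<k$, the sequence $\pi(i),\pi^2(i),\dots$ contains two crossings of level $j+1$ with opposite signs before it contains one of level at most $j$.

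In $\mathbb R^2\subset\mathbb R^{n-1}$, define
$$s_i=iN^{\lambda(i)+1},\qquad P_i(w)=(s_i+i|w|/N,\ \sigma_iw).$$
The entry ray $A_i=P_i((-\infty,-1])$ has tip $a_i=P_i(-1)$. The exit ray $B_i=P_i([1,\infty))$ has tip $b_i=P_i(1)$. These rays are pairwise disjoint, $|b_i-a_i|=2$, and $|a_i|,|b_i|\le M/4$.

**Lemma 3.** Let $\theta\le1/(40N^2)$. There is no infinite sequence of pairs $p_t\in A_{i_t}$, $p_t'\in B_{j_t}$ with $i_{t+1}=\pi(j_t)$ whose jumps $J_t=p_t'-p_t$ satisfy
$$|J_t|\le\theta M,\qquad|J_t-J_{t'}|\le\theta(|p_t-p_{t'}|+1)\qquad\text{for all }t,t'.\tag{2}$$

### 5.2 A stable flow with these crossings

Scaling states and velocities by a common factor preserves Lipschitz constants and mesh ratios. We may therefore assume that the interior of $K$ contains a cylinder $\{|p|\le5,\ |y|\le4\}$, where $(p,y)\in\mathbb R^{n-1}\times\mathbb R$ are translated Cartesian coordinates. Let $Q=\{|p|\le4,\ |y|\le3\}$, and let $e_y$ be the unit vector in the $y$ direction.

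**Lemma 4.** There is a smooth field $X$, equal to $-x$ outside a compact subset of the interior of $K$ and to $e_y$ near $Q$, all of whose orbits converge to the origin, such that:

(a) the orbit leaving $Q$ at $(b_i/M^2,3)$ first returns to $Q$ at $(a_{\pi(i)}/M^2,-3)$;

(b) if an orbit leaves $Q$ at $(p,3)$ and later returns at $(p',-3)$, then for some $i$ the points $M^2p$ and $M^2p'$ are within $\beta$ of $B_i$ and $A_{\pi(i)}$, respectively.

### 5.3 The system and the samples

Choose $v_0\in(0,1]$ so that $v_0X$ is 1-Lipschitz. We narrow the flow inside $Q$ to a throat of width $\nu$, where $\nu<v_0$ will be chosen last and very small. This makes errors outside $Q$ negligible, however complicated $X$ is.

Take a smooth even function $\omega:\mathbb R\to[\nu,1]$ with $\omega=\nu$ for $|y|\le\nu$ and $\omega=1$ for $|y|\ge2$, such that
$$\omega\ge c(\nu+|y|),\qquad|\omega'|+\omega|\omega''|\le C\qquad\text{on }[-3,3].$$
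Here and in the rest of the example, $c$ and $C$ are absolute constants. Smoothing the corners of $\min\{1,\max\{\nu,|y|-\nu\}\}$ gives such a function.

Let $\chi$ be a smooth nonincreasing radial cutoff, equal to 1 for $|\xi|\le1$ and to 0 for $|\xi|\ge2$. Define $\xi(p,y)$ by
$$p=\bigl(1-\chi(\xi)+\omega(y)\chi(\xi)\bigr)\xi.$$
The derivative of the right side in $\xi$ is symmetric with eigenvalues at least $\omega$. Hence $\xi$ is well defined and $|\nabla\xi|\le C/\omega$. Also, $\xi=p$ when $|p|\ge2$ or $|y|\ge2$.

Put $f=v_0X$ outside $Q$, and on $Q$ put
$$f=v\,\bigl(\omega'(y)\chi(\xi)\xi,\ 1\bigr),\qquad v=\min\{v_0,\ \omega(y)+(|p|-2)_+\}.$$
This equals $v_0e_y$ where $|p|\ge3$ or $|y|\ge2$, so the definitions match. Since $v\le\omega$ wherever $\chi(\xi)\ne0$, the product rule shows that $f$ has an absolute Lipschitz constant $C_0$.

The coordinate $z=M^2\xi$ is constant along orbits of $f$ in $Q$. In the throat $\{|p|\le\nu,\ |y|\le\nu\}$ we have $f=\nu e_y$ and $z=M^2p/\nu$.

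Finally, let $r_0=\nu/M$, $q=\nu/M^3$ and $O=\{|(p,y)|<r_0\}$. Sample $f$ at the origin and on a maximal $q$-separated subset of $K\setminus O$. Then
$$d\le q\ \text{ on }K\setminus O,\qquad d\le r_0+q\ \text{ on }K,\qquad d\ge r_0/2\ \text{ for }|(p,y)|\le r_0/2.\tag{3}$$
The mesh ratio is at most $M^2+1$.

## 6 Conclusion

In the plane, and on uniform grids in any dimension, the absence of a common Lyapunov function means that an unstable system with a comparable Lipschitz constant fits the data. With uneven samples in dimension three or more, the data can force stability of a much larger class than any common Lyapunov function certifies. The worst-case loss is the square root of the mesh ratio, up to a subpolynomial factor.

## Appendix A: Proofs

### Proof of Lemma 2

Let $G=\{(x,v):x\in K,\ |v-f(x)|\le r(x)\}$, a compact set. Call a piecewise affine curve *$\theta$-admissible* if all its pairs of position and one-sided velocity are at distance less than $\theta$ from $G$. Choose $\theta$ so that $3\theta$-admissible curves satisfy the bounds in the lemma.

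Suppose that the durations of $\theta$-admissible curves are bounded. Let $W(x)$ be their supremum over curves starting at $x$, or 0 if there are none. Small translates of admissible curves are admissible, so $W$ is lower semicontinuous. For $(x,v)\in G$, $|z|<\theta/2$ and $t>0$ with $t|v|<\theta/2$, concatenation gives
$$W(x+z)\ge t+W(x+z+tv).$$
Let $V$ be 1 plus a mollification of $W$ at radius less than $\theta/2$. Then $\nabla V(x)\cdot v\le-1$ on $G$, which gives (1), contrary to the hypothesis.

So there are admissible curves of arbitrarily long duration. By compactness, one has times $s,t$ with $t-s\ge1$ and $|x(t)-x(s)|<\theta$. Subtracting an affine function of time closes this piece and leaves it $3\theta$-admissible. ∎

### Proof of Theorem 1

Rescale time so that $L=1$. By Lemma 1, $|f|>3d$ on $K$. Put $e=f/|f|$, and let primes denote values at a second point $x'\in K$. Since $|f||f'||e-e'|^2\le|f-f'|^2$,
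$$|de-d'e'|^2=(d-d')^2+dd'|e-e'|^2\le\tfrac{10}{9}|\hat x-\hat x'|^2.$$
Let $a=2.8$, and let $\perp$ denote counterclockwise rotation by a right angle. As $a\sqrt{10}/3<3$, each of the maps $\hat x\mapsto\pm a\,d\,e^\perp$, extended by zero on $S$, is 3-Lipschitz. By Kirszbraun's theorem there are $f_\pm\in\mathcal F_4$ with $f_\pm=f\pm a\,d\,e^\perp$ on $K$. Both are stable.

If $x\in K$ and $|v-f(x)|\le2d(x)$, then $v\cdot f\ge|f|^2/3$, and
$$\pm\det(v,f_\pm)\ge ad|f|-2d\sqrt{|f|^2+a^2d^2}\ge d|f|\Bigl(a-2\sqrt{1+a^2/9}\Bigr)\ge0.$$

Suppose that (1) fails for $r=2d$. Take the curve of Lemma 2 for a small $\eta$, and put $f_\pm^\eta=f_\pm\pm\sqrt\eta\,f^\perp$. Each position and velocity of the curve is within $O(\eta)$ of a pair $(x,v)$ as above. Thus, along the curve and for some $c>0$ independent of $\eta$,
$$\dot x\cdot f>0,\qquad\pm\det(\dot x,f_\pm^\eta)\ge c\sqrt\eta-O(\eta)>0.$$
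The first inequality makes the curve locally injective, so it contains a simple closed polygon $\Gamma$. By the second, $f_+^\eta$ points strictly to the left of $\Gamma$ and $f_-^\eta$ strictly to the right. At a corner this holds for both edges. Solutions of $f_+^\eta$ starting on $\Gamma$ therefore remain on one side, and solutions of $f_-^\eta$ remain on the other.

On the other hand, stability of $f_\pm$, compactness and continuous dependence give an $\varepsilon'<\varepsilon$ with the following property. For all small $\eta$, every solution of either $f_\pm^\eta$ starting within $\eta$ of $K$ reaches the disc $\{|x|\le\varepsilon'\}$. For $\eta<\varepsilon-\varepsilon'$, this disc misses $\Gamma$ and lies on only one side of it. This is a contradiction. ∎

### Proof of Theorem 2

Rescale time so that $L=1$. Put $q=\delta/\rho\le\operatorname{sep}(S)$ and $h=\sqrt\rho\,q=\delta/\sqrt\rho$. The constants $c,C_1,C_2$ below depend only on $\ell$. We choose $A$ large in terms of $\ell$, and then $H$ large in terms of $A$ and $\ell$. Assume that $\mathcal F_{1+H\sqrt\rho}$ is stable. We prove (1) with $r=2d+h$, so that $C=1+H$ works.

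**(The flow is fast.)** We first note that
$$d(x)+d(x')\ge|x-x'|\qquad\text{whenever }|x-x'|\le q/(2\ell).\tag{4}$$
If $\hat x$ and $\hat x'$ share a nearest sample, this is the triangle inequality. Otherwise the left side is at least $q-\ell|x-x'|\ge q/2$.

Lemma 1 gives $|f|>H\sqrt\rho\,d$ on $K$. Since $|f(x)|\le\ell|x|$, we get $q\le\delta\le\ell R/H$. Every $x\in K$ therefore has a point $x'\in K$ on its ray at distance $q/(2\ell)$. By (4),
$$2|f(x)|+q/2\ge|f(x)|+|f(x')|\ge Hh/(2\ell).$$
Consequently,
$$|f|\ge cH(\sqrt\rho\,d+h)\quad\text{on }K.\tag{5}$$
On the inner sphere this yields $h\le\varepsilon/4$ for large $H$.

Let $\tau=1/(100\ell)$. Suppose that a Lipschitz curve in $K$ satisfies $|\dot x-f(x)|\le|f(x)|/100$. With $v=f(x(s))$, Gronwall's inequality gives
$$|f(x(t))-v|\le|v|/10,\qquad|\dot x(t)-v|\le|v|/10\qquad(s\le t\le s+6\tau).\tag{6}$$

**(A closed curve inside $K$.)** Suppose that (1) fails. Lemma 2 gives a closed curve within $h$ of $K$ with $|\dot x-f|\le2d+2h$. Since $d(x)\le\ell|x|$, its speed is at most $(3\ell+2)|x|$.

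Apply the map $x\mapsto x+2h\psi(|x|)x/|x|$, where $\psi$ is affine with $\psi(\varepsilon-h)=1$ and $\psi(R+h)=-1$. It moves points by at most $2h$, and its derivative differs from the identity by at most $18h/|x|$. We obtain a periodic curve with $\varepsilon+h\le|x|\le R-h$ and
$$|\dot x-f(x)|\le2d(x)+C_1h.\tag{7}$$
By (5), estimate (6) applies to it. For large $H$, points of the curve separated in time by between $\tau$ and $6\tau$ are therefore more than $h$ apart.

**(Separating the strands.)** Among pairs of times with $t_1-t_0\ge\tau$ and $|x(t_1)-x(t_0)|\le h$, choose one minimizing $T=t_1-t_0$. It exists by periodicity. Shift time so that $t_0=0$. Then $T>6\tau$, and minimality gives $|x(t)-x(s)|>h$ whenever $\tau\le t-s<T$. Define
$$\Gamma(t)=x(t)+\frac{x(T)-x(0)}2\Bigl[\Bigl(1-\frac t\tau\Bigr)_+-\Bigl(1-\frac{T-t}\tau\Bigr)_+\Bigr],\qquad0\le t\le T.$$
This curve is closed, and we extend it periodically. It satisfies $\varepsilon+h/2\le|\Gamma|\le R-h/2$, and it satisfies (7) after enlarging $C_1$. Of two times more than $2\tau$ apart in $\mathbb R/T\mathbb Z$, at most one lies in the modified arc. For such times,
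$$|\Gamma(s)-\Gamma(t)|\ge h/2.\tag{8}$$

**(Tracking the curve.)** Let $\mu=\min\{d,h\}$, so that $d\le\sqrt\rho\,\mu$ on $K$. Consider the $T$-periodic equation
$$\dot\gamma=f(\gamma)-bw,\qquad w=\gamma-\Gamma(t),\qquad b=A\mu(\gamma)/q.$$
We work on an initial time interval on which $|w|\le h/8$. There $\gamma\in K$ and $b|w|\le A\sqrt\rho\,d(\gamma)/8$, so (6) applies to $\gamma$ when $H$ is large. By (7), almost everywhere,
$$\frac{d}{dt}|w|\le2d(\gamma)+C_2h-b|w|\le C_2h-b\Bigl(|w|-\frac{2h}A\Bigr).\tag{9}$$

Although $b$ vanishes at samples, its average is large. Given $s$, put $\Delta=q/(3\ell|f(\gamma(s))|)$ and $a=A/(8\ell)$. By (5), we can ensure $2\Delta\le\min\{\tau,1/a\}$. For $t\in[s,s+\Delta]$, estimate (6) places $|\gamma(t+\Delta)-\gamma(t)|$ between $q/(4\ell)$ and $q/(2\ell)$. By (4) and $h\ge q$,
$$\mu(\gamma(t))+\mu(\gamma(t+\Delta))\ge q/(4\ell).$$
The mean of $b$ over $[s,s+2\Delta]$ is thus at least $a$. Any interval can be tiled by such intervals with a remainder shorter than $1/a$, so $\int_s^tb\ge a(t-s)-1$. Integrating (9) gives
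$$|w(t)|\le\min\{1,e^{1-at}\}\,|w(0)|+(2/A+3C_2/a)h.$$

Choose $A$ so that $2/A+3C_2/a\le1/32$ and $e^{1-a\tau}\le1/2$. If $|w(0)|\le h/16$, then $|w|$ never reaches $h/8$, and $|w(T)|\le h/16$. Brouwer's theorem now gives a $T$-periodic solution $\gamma$ in $K$.

**(Removing the time dependence.)** We claim that $|w(s)-w(t)|\le|\gamma(s)-\gamma(t)|$ for all $s,t$. If the times are more than $2\tau$ apart modulo $T$, the left side is at most $h/4$, and the right side is at least $h/4$ by (8). For closer times, the claim follows from (6) and
$$|\dot w|\le2d(\gamma)+C_2h+A\sqrt\rho\,d(\gamma)/8\le|f(\gamma)|/2.$$

Kirszbraun's theorem, followed by projection onto a ball, gives a 1-Lipschitz map $E:\mathbb R^n\to\mathbb R^n$ with $E(\gamma(t))=w(t)$ and $|E|\le h/8$. Put
$$g(x,u)=-\frac Aq\min\{\operatorname{dist}((x,u),S),\,h\}\,E(x).$$
This map vanishes on $S$ and has Lipschitz constant at most $(A/q)(h+h/8)\le H\sqrt\rho$. So $f+g\in\mathcal F_{1+H\sqrt\rho}$ has the periodic orbit $\gamma$ in $K$, a contradiction. ∎

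## Appendix B: Proofs for the example

### Proof of Lemma 3

Suppose that such a sequence exists. Call step $t$ *straight* if $i_t=j_t$. The level of a step is the larger of $\lambda(i_t)$ and $\lambda(j_t)$. For a step of level $l$ from $p=P_i(w)$ to $P_j(w')$, write $J=(J^1,J^2)$. We have $|p|\le N^{l+2}+2|w|$ and
$$J^1=(s_j-s_i)+\frac{(j-i)|w|}N+\frac{j(|w'|-|w|)}N.$$
The last term has absolute value at most $|J^2|$.

If the step is not straight, the first two terms have the same sign and $|s_j-s_i|\ge N^{l+1}$. Hence $2|J|\ge N^{l+1}+|w|/N$, which gives
$$N^{l+1}\le2|J|,\qquad|p|\le4N|J|.\tag{10}$$

If the step is straight, then $\sigma_iJ^2=|w|+|w'|\ge2$ and $|J|\le2|J^2|$. Consider two straight steps $t,t'$ of level $l$ with opposite signs, and put $Y=|J_t^2|+|J_{t'}^2|$. By (2), $Y\le\theta(2N^{l+2}+2Y+1)$. Therefore
$$4\le Y\le6\theta N^{l+2}.\tag{11}$$

If all steps are straight, the sequence visits crossings 1 and 2, contradicting (11) with $l=0$. Otherwise, let $t$ be a non-straight step of the largest level $l$. If $l=k$, then (10) and (2) give $N^{k+1}\le2\theta N^{k+3}$, which is false.

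So $l<k$. After step $t$, the sequence follows $\pi$ by straight steps until it next reaches a crossing of level at most $l$. By (G), it makes two straight steps of level $l+1$ with opposite signs. Let $t'$ be one of them. By (11), $|J_{t'}|\le12\theta N^{l+3}$ and $|p_{t'}|\le2N^{l+3}$. Now (2) and (10) yield
$$|J_t|\le15\theta N^{l+3}+4\theta N|J_t|\le(30N^2+4N)\theta|J_t|<|J_t|,$$
a contradiction. ∎

### Proof of Lemma 4

In this proof, scale the rays and their tips by $M^{-2}$. Let $D$ be the closed ball of radius 5 in $\mathbb R^{n-1}$.

Outside a thin disc neighborhood of $I_k$, the circle of Section 5.1 consists of $N$ disjoint arcs. The arc leaving crossing $i$ starts on side $\sigma_i$ of $I_k$ and ends on side $-\sigma_{\pi(i)}$ at crossing $\pi(i)$. The $2N$ rays meet $\partial D\cap\mathbb R^2$ in the same cyclic order as the ends of these arcs. We can therefore join $B_i\cap D$ to $A_{\pi(i)}\cap D$ outside $D$, obtaining disjoint smooth planar arcs from $b_i$ to $a_{\pi(i)}$.

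Take disjoint thin open neighborhoods $U_i\subset\mathbb R^{n-1}$ of these arcs. Each $U_i\cap D$ splits into two parts $U_i^B,U_i^A$ with disjoint closures, lying within $\beta/M^2$ of $B_i$ and $A_{\pi(i)}$, respectively. Sliding along the arc gives a diffeomorphism $\varphi_i$, compactly supported in $U_i$, with $\varphi_i(b_i)=a_{\pi(i)}$.

Define $\iota:D\to\mathbb R^{n-1}$ to be $\varphi_i$ on each $U_i^B$ and the identity elsewhere. It is a local diffeomorphism. Each point has at most two preimages, and if it has two, one lies in some $U_i^B$ and the other in $U_i^A$. Let $\zeta$ be a smooth function equal to 0 on all $U_i^B$ and to 1 on all $U_i^A$. Then
$$(p,y)\mapsto\bigl(\iota(p),\ \zeta(p)+y/10\bigr)$$
embeds $D\times[-4,4]$ in $\mathbb R^n$. The upward vertical flow crosses the image of $Q$ along its $y$-lines, with the return properties (a) and (b).

Identify $\mathbb R^n$ with an open truncated cone inside $K$, taking upward vertical lines to inward segments of distinct rays from the origin. Choose this identification so that the resulting embedding of the cylinder preserves orientation. Apply the disc theorem to a smooth convex neighborhood of $Q$. It gives a diffeomorphism, compactly supported in the interior of $K$, that turns this embedding into the inclusion near $Q$.

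Push the field $-x$ forward by this diffeomorphism. Near $Q$ the result is a positive multiple of $e_y$. Multiplying it by a suitable positive function, equal to 1 away from $Q$, gives $X$. ∎

### Proof of Theorem 3

Use the data of Section 5.3, and let $L=C_0+8$.

**(No common Lyapunov function.)** Follow $f$ from $(a_i/M^2,-3)$ to the height $y=-r_0/4$, where $z=a_i$. Move with constant velocity, and with $\dot y=\nu$, to the point with $z=b_i$ and $y=r_0/4$. This takes time $1/(2M)$ and changes $p$ by a vector of length $2\nu/M^2$. The segment lies in $|(p,y)|\le r_0/2$, so by (3) its velocity differs from $f$ by $4r_0\le8d$.

Now follow $f$ again. By Lemma 4(a), we arrive at $(a_{\pi(i)}/M^2,-3)$. Repeating this $N$ times gives a closed curve in $K$. By Lemma 1(b), its velocity at each point is the value there of some member of $\mathcal F_L$. A common Lyapunov function would decrease strictly around the curve, which is impossible.

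**(One passage through $Q$.)** Consider $f+g$, where $g$ vanishes on $S$ and is $\beta M$-Lipschitz. By (3),
$$|g|\le\beta\nu/M^2\ \text{ on }K\setminus O,\qquad|g|\le2\beta\nu\ \text{ on }K.$$
Since $v\ge\nu$, solutions in $Q$ have $\dot y\ge v/2$. During a passage through $Q$, the total change of $z$ outside $O$ is at most
$$C\beta\nu\int_{-3}^3\frac1\omega\Bigl(\frac1\omega+\frac1{v_0}\Bigr)dy\le C\beta\Bigl(1+\frac{\nu\log(1/\nu)}{v_0}\Bigr)\le C\beta\tag{12}$$
for small $\nu$. In the throat, writing $g=(g_p,g_y)$,
$$\frac{dz}{dy}=\frac{M^2}\nu\,\frac{g_p}{\nu+g_y}.\tag{13}$$
The right side is bounded by $C\beta M/r_0$ and is $C\beta/r_0$-Lipschitz in $z$. The ball $O$ lies in the slab $|y|\le r_0$, so $z$ varies by at most $C\beta M$ during the whole passage.

Let $J(z)$ be the net change of $z$ for a passage entering at $z$. We claim that
$$|J(z)|\le C\beta M,\qquad|J(z)-J(z')|\le C\beta(|z-z'|+1).\tag{14}$$
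The first bound has been shown. For the second, there are three cases.

- If $|z|,|z'|\le3M$, both passages cross the slab inside the throat. Apply Gronwall's inequality to (13) there, and use (12) elsewhere.
- If $|z|,|z'|\ge2M$, both passages miss $O$, and (12) suffices.
- Otherwise $|z-z'|\ge M$, and the first bound suffices.

Let $Q_0=\{|p|\le3,\ |y|\le3\}$. Since $\xi$ varies by at most $C\beta/M<1/2$, every orbit meeting $Q_0$ crosses $Q$ from bottom to top within $|p|\le7/2$. From now on, count only these passages.

**(Stability.)** Outside $Q_0$ we have $f+g=v_0X+o(1)$ on $K$ as $\nu\to0$, uniformly in $g$. In particular, the field points strictly inward on $|x|=R$. It remains to exclude a solution that stays in $K$ forever.

There is a time $T$, independent of $\nu$, at which all solutions of $v_0X$ starting in $K$ lie in $\{|x|<\varepsilon/2\}$. By Gronwall's inequality, any stretch of our solution outside $Q_0$ lasts less than $T$ and stays within $o(1)$ of the corresponding solution of $v_0X$. Our solution therefore makes infinitely many passages.

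Suppose that one passage ends at $(p,3)$ and the next begins at $(p',-3)$. The $X$-orbit of $(p,3)$ comes within $o(1)$ of $(p',-3)$. As $X=e_y$ near $Q$, it enters $Q$ at $(p'+o(1),-3)$. By Lemma 4(b), for small $\nu$ the points $M^2p$ and $M^2p'$ lie within $2\beta$ of $B_j$ and $A_{\pi(j)}$ for some $j$.

Discard the first passage, and replace all entry and exit values of $z$ by their nearest points on these rays. By (14), we obtain a sequence satisfying (2) with $\theta=C\beta=C/N^3$. For large $k$, this contradicts Lemma 3. Hence $\mathcal F_{\beta M-C_0}$ is stable.

**(The exponent.)** The ratio of the two Lipschitz constants is
$$\frac{\beta M-C_0}{C_0+8}\ge\frac{cM}{N^3}.$$
Given a large $\rho$, take the largest $k$ with $M^2+1\le\rho$. Increasing $k$ by one multiplies $M$ by $e^{O(k)}$, so $M\ge\sqrt\rho\,e^{-O(k)}$. Also $N=e^{O(k)}$ and $k^2\le\log M\le\log\rho$. The ratio is thus at least $\sqrt\rho\exp(-C'\sqrt{\log\rho})$. ∎

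## Appendix C: Limitations and future work

1. Theorems 2 and 3 determine the exponent but leave a gap of $\exp(O(\sqrt{\log\rho}))$. We do not claim that the planar constant 4 is optimal.

2. Corollary 1 uses the local gradient norm $|\nabla V(x)|$. The test in [1] replaces it by a global bound, which is more restrictive, and we prove no converse for that version. We also give no bound on network width or training time.

3. The data are exact, and the constant in Theorem 2 depends on the controller's Lipschitz constant. Theorem 3 is a worst-case result whose sample count we have not estimated. The size of the loss for noisy or randomly placed samples remains open.
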